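# A Short Proof of the Error Bound for Deterministic Symmetric Positive Semidefinite Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the algorithm of Bishop and Yu for completing a low-rank symmetric positive semidefinite (SPSD) matrix from noisy, overlapping principal submatrices. We give a short, self-contained proof of their main theorem, a worst-case bound on the reconstruction error. The proof consists of one matrix identity and an induction by the triangle inequality. It uses no perturbation theory for eigenvalues, eigenvectors or polar factors. It also proves more than the original: no eigenvalue gaps or limit on the noise are needed, and the error vanishes linearly with the noise, as Bishop and Yu conjectured. Their exact recovery theorem is the case of zero noise.

## 1 Introduction

A covariance or kernel matrix often has to be assembled from several experiments, each involving only some of the variables. Every experiment reveals a principal submatrix, and the remaining entries must be inferred. If the full matrix has rank $r$, it can be written as $A=CC^T$ with $C\in\mathbb R^{n\times r}$, and each submatrix determines some rows of $C$ up to an orthogonal transformation. Bishop and Yu [1] proposed factoring the submatrices separately and fitting each factor, in turn, to the rows already found. Their main theorem [1, Theorem 4] bounds the error of this procedure under adversarial noise.

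Their proof follows the eigenvectors and the optimal transformations as the noise moves them. This can be avoided, because both operations of the algorithm are least squares fits, and a least squares fit is at least as good as any competitor. For the factorization, the competitor is the true submatrix. For the alignment, it is the transformation that takes the computed factor closest to the true one. These two comparisons are all that we need to know about the algorithm's choices.

**Contributions** This paper contains the following.

1. A complete elementary proof of [1, Theorem 4], for the same algorithm and with the same constants (Corollary 3).
2. A stronger bound under fewer hypotheses, which is what the argument proves directly (Theorem 2). It has the linear dependence on the noise conjectured in [1, Section 5].
3. Exact recovery [1, Theorem 2] with no separate argument (Theorem 1).

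### 1.1 Related Work

The original proof passes through nine perturbation results (Lemmas 11–17 and Corollaries 18–19 of [1]). These rest on Weyl's inequality, the $\sin\Theta$ theorem, the closed form of the Procrustes solution and Li's bound for polar factors [2]. Exact recovery is proved there by a separate induction.

Later work has treated overlapping submatrices under random noise, for pairs of blocks [3], for sample covariances [4] and along chains [5]. Global alignment is studied in [6]. Two further results are close to ours in form. Zheng, Chang and Allen [7] analyze a sequential method for rectangular patches. They already dispense with gaps between the nonzero singular values, and they lose a factor per merge of the same order as ours. Arias-Castro and Vishwanath [8] prove a deterministic linear bound for a different algorithm, sequential lateration. Their induction uses two perturbation bounds from [9] and a noise threshold that shrinks exponentially with the number of steps. We know of no proof of the full statement of [1, Theorem 4] other than the original.

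Our ingredients are not new. Lemma 4 is due, with a better constant, to Tu et al. [10, Lemma 5.4], and related bounds appear in [9]. We prove it by the sum and difference factorization familiar from the Powers–Størmer inequality [11]. Comparing a minimizer with a feasible point is the standard "basic inequality" of least squares, applied to rotations in, for example, [12]. Our contribution is to show that these two devices replace the whole perturbation analysis of [1].

## 2 Preliminaries

### 2.1 Deterministic Sampling for SPSD Matrices

Let $A$ be a real $n\times n$ SPSD matrix of rank $r\ge1$, and let $\Omega\subseteq[n]\times[n]$ be the set of observed positions. Let $\rho_1,\dots,\rho_k\subseteq[n]$ be index sets, numbered in the order in which the algorithm visits them. For $l\ge2$, the $l$th *overlap* is
$$\iota_l=\rho_l\cap(\rho_1\cup\dots\cup\rho_{l-1}).$$
We label the assumptions as in [1]. All of them refer to this one ordered family.

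> **(A1)** $\rho_1\cup\dots\cup\rho_k=[n]$.
>
> **(A2)** $\Omega=\bigcup_l\rho_l\times\rho_l$.
>
> **(A3)** $|\iota_l|\ge r$ for all $l\ge2$.

### 2.2 Additional Notation

We write $M(\rho,:)$ for the rows of $M$ indexed by $\rho$, and $\lambda_i(M)$ for the $i$th largest eigenvalue of a symmetric $M$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$.

Let $C\in\mathbb R^{n\times r}$ satisfy $A=CC^T$. Put $C_l=C(\rho_l,:)$ and $A_l=A(\rho_l,\rho_l)=C_lC_l^T$. The norms of $C$ and $C_l$ do not depend on the choice of $C$. The observed version of $A_l$ is $\tilde A_l$. Finally, $\phi_l$ and $\eta_l$ list the positions of $\iota_l$ and $\rho_l\setminus\iota_l$ within $\rho_l$, so that $C_l(\phi_l,:)=C(\iota_l,:)$.

## 3 The Algorithm

Suppose that A1–A3 hold and each $\tilde A_l$ is SPSD. Let $\hat C_l\in\mathbb R^{|\rho_l|\times r}$ have as its columns $r$ leading orthonormal eigenvectors of $\tilde A_l$, each multiplied by the square root of its eigenvalue.

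> **Algorithm 1** (Bishop and Yu [1])
>
> 1. Set $\hat C(\rho_1,:)=\hat C_1$.
> 2. For $l=2,\dots,k$:
>    - (a) choose an orthogonal $\hat W_l$ minimizing $\|\hat C_l(\phi_l,:)W-\hat C(\iota_l,:)\|_F$ over orthogonal $W$;
>    - (b) set $\hat C(\rho_l\setminus\iota_l,:)=\hat C_l(\eta_l,:)\hat W_l$.
> 3. Output $\hat A=\hat C\hat C^T$.

Each row of $\hat C$ is written exactly once. The eigenvectors and the minimizers need not be unique, and our results hold for every choice of them.

## 4 The Noiseless Case

Recovery rests on the following condition on the overlaps, which implies A3.

> **(A4)** $A(\iota_l,\iota_l)$ has rank $r$ for all $l\ge2$.

**Theorem 1** ([1, Theorem 2]). *If A1–A4 hold and $\tilde A_l=A_l$ for all $l$, then Algorithm 1 outputs $\hat A=A$.*

This is the case $\epsilon=0$ of Theorem 2 below.

## 5 The Noisy Case

Two more assumptions appear in [1]. Only the second is used in our proof.

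> **(A5)** The observed version of $A(\iota_l,\iota_l)$ has rank at least $r$ for all $l\ge2$.
>
> **(A6)** Every $\tilde A_l$ is SPSD.

Our bound is expressed through
$$\mu=\min_l\lambda_r(A_l),\qquad \kappa=\max_{l\ge2}\sqrt{\frac{\lambda_1(A_l)}{\lambda_r(A(\iota_l,\iota_l))}},$$
with $\kappa=1$ if $k=1$. Under A1 and A4, $\kappa$ is finite and $\mu>0$. Indeed, $A_1=A$ if $k=1$, and otherwise every $\rho_l$ contains an overlap, since $\iota_2\subseteq\rho_1$.

**Theorem 2.** *Assume A1, A2, A4 and A6, and let $\epsilon\ge0$ satisfy $\|A_l-\tilde A_l\|_F\le\epsilon$ for all $l$. Then the output of Algorithm 1 satisfies*
$$\|A-\hat A\|_F\le2\|C\|_2\,\beta+\beta^2,\qquad\text{where}\quad\beta=(2+4\kappa)^{k-1}\sqrt{8/\mu}\;\epsilon .$$

The proof is in Appendix A.1, and its idea is as follows. Each $\hat C_l$ has a good orientation, in which it is close to $C_l$. The orientation that the algorithm selects fits the earlier rows at least as well as the good one, so the two nearly agree on the overlap. Because the overlap has full rank, their disagreement on all of $C_l$ is at most $\kappa$ times larger.

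Comparing constants gives the main theorem of [1].

**Corollary 3** ([1, Theorem 4]). *Assume A1–A6. Let $b,\zeta,\delta,v>0$ satisfy, for all $l$,*
$$b\ge\|C_l\|_F,\qquad\zeta\ge\lambda_1(A_l),\qquad\delta\le\min\Big\{\min_{i<r}\big(\lambda_i(A_l)-\lambda_{i+1}(A_l)\big),\ \lambda_r(A_l)\Big\},$$
*and $v\le\lambda_r(A(\iota_l,\iota_l))/b^2$ for all $l\ge2$. Put*
$$G=4+\frac{12}{v},\qquad L=\sqrt{1+\frac{16\zeta}{\delta^2}+\frac{8\sqrt2\,\zeta^{1/2}}{\delta^{3/2}}}.$$
*If $\|A_l-\tilde A_l\|_F\le\epsilon<\min\{b^2/r,\delta/2,1\}$ for all $l$, then*
$$\|A-\hat A\|_F\le2G^{k-1}L\|C\|_F\sqrt r\,\epsilon+G^{2k-2}L^2r\epsilon .$$

The derivation in [1, Appendix A.4] ends with $\sqrt{r\epsilon}$ in place of $\sqrt r\,\epsilon$. That form follows too, because $\epsilon<1$. Bishop and Yu also assume that every $\hat C_l(\phi_l,:)^T\hat C(\iota_l,:)$ has rank $r$, which we do not need.

The linear rate in Theorem 2 cannot be improved. If $\tilde A_l=(1+t)A_l$ with $t>0$, then $\hat A=(1+t)A$ by Theorem 1. The error $t\|A\|_F$ is then at least the noise level $t\max_l\|A_l\|_F$.

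## 6 Discussion

The main saving is in the alignment step. Bishop and Yu perturb the product of two overlap matrices and then perturb its polar factor. This costs the square of the condition number at every merge. It also creates a product of two errors, which has to be controlled by a smallness condition. (Their check of that condition in [1, Appendix A.4] uses $L\sqrt{r\epsilon}\le\sqrt{r\epsilon}$, although $L>1$.) Comparing residuals gives the linear recursion (4) below, which holds at every noise level, so the issue does not arise.

Like the original, our bound grows exponentially with $k$, and we do not claim that this is sharp. We have not revisited the results of [1] on necessity or on the number of samples.

# Appendix

## A Proofs of the Main Results

### A.1 Proof of Theorems 1 and 2

*Proof.* Put $\alpha=\sqrt{8/\mu}\,\epsilon$.

**Factoring.** The matrix $\hat C_l\hat C_l^T$ is a best approximation of $\tilde A_l$ of rank at most $r$ (Lemma 5), and $A_l$ is a competitor. So it lies within $\epsilon$ of $\tilde A_l$, and hence within $2\epsilon$ of $A_l=C_lC_l^T$. Since $C_l^TC_l\succeq\mu I$, Lemma 4 gives an orthogonal $Q_l$ with
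$$\|\hat C_lQ_l-C_l\|_F\le\alpha. \tag{1}$$
Multiplying $C$ and all the $Q_l$ on the right by $Q_1^T$, we may assume $Q_1=I$.

**Aligning.** Let $e_l$ be the Frobenius norm of $\hat C-C$ on the rows $\rho_1\cup\dots\cup\rho_l$. Then $e_1\le\alpha$. Fix $l\ge2$, and consider the true, the new and the previously computed versions of the overlap:
$$X=C(\iota_l,:),\qquad Y=\hat C_l(\phi_l,:)Q_l,\qquad Z=\hat C(\iota_l,:).$$
They satisfy $\|Y-X\|_F\le\alpha$ and $\|Z-X\|_F\le e_{l-1}$. Write $\hat W_l=Q_lR$, with $R$ orthogonal. As $Q_l$ is a competitor in step 2(a),
$$\|YR-Z\|_F\le\|Y-Z\|_F\le\alpha+e_{l-1}.$$
Therefore
$$\|X(R-I)\|_F\le\|(X-Y)R\|_F+\|YR-Z\|_F+\|Z-X\|_F\le2(\alpha+e_{l-1}). \tag{2}$$
By the definition of $\kappa$, the largest singular value of $C_l$ is at most $\kappa$ times the smallest of the $r$ singular values of $X$. Thus
$$\|C_l(R-I)\|_F\le\kappa\|X(R-I)\|_F. \tag{3}$$
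The errors in the rows written in step 2(b) are rows of
$$\hat C_l\hat W_l-C_l=(\hat C_lQ_l-C_l)R+C_l(R-I).$$
So (1)–(3) give
$$e_l\le e_{l-1}+\alpha+2\kappa(\alpha+e_{l-1})=(1+2\kappa)(e_{l-1}+\alpha). \tag{4}$$
By induction $e_l\le(2+4\kappa)^{l-1}\alpha$, since both $e_{l-1}$ and $\alpha$ in (4) are then at most $(2+4\kappa)^{l-2}\alpha$.

**Multiplying out.** By A1, the matrix $\Delta=\hat C-C$ has $\|\Delta\|_F=e_k\le\beta$. Hence
$$\|\hat A-A\|_F=\|C\Delta^T+\Delta C^T+\Delta\Delta^T\|_F\le2\|C\|_2\,\beta+\beta^2.$$
This proves Theorem 2. Without noise, A6 holds automatically and we may take $\epsilon=0$, which proves Theorem 1. $\square$

### A.2 Proof of Corollary 3

*Proof.* Since $\delta\le\mu\le\zeta$, we have $L^2\ge16\zeta/\delta^2\ge8/\mu$. If $k\ge2$, then $\lambda_1(A_l)\le\|C_l\|_F^2\le b^2$ gives $\kappa^2\le1/v$, so $2+4\kappa\le4+2\kappa^2\le G$. Thus $\beta\le G^{k-1}L\epsilon$ for every $k\ge1$. Now apply Theorem 2, using $\|C\|_2\le\|C\|_F$, $r\ge1$ and $\epsilon^2\le\epsilon$. $\square$

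## B Technical Results

Both lemmas are known. We prove them so that the argument relies on nothing beyond the spectral and singular value decompositions.

**Lemma 4** (cf. [10]). *Let $X,Y\in\mathbb R^{m\times r}$ with $X^TX\succeq\mu I$ and $\mu>0$. Then some orthogonal $Q$ satisfies*
$$\|YQ-X\|_F\le\sqrt{2/\mu}\;\|YY^T-XX^T\|_F.$$

*Proof.* Take a singular value decomposition $X^TY=U\Sigma V^T$ and let $Q=VU^T$. Replacing $Y$ by $YQ$ leaves $YY^T$ unchanged and makes $X^TY$ SPSD. Put $S=Y+X$ and $D=Y-X$. Then
$$S^TS=X^TX+2X^TY+Y^TY\succeq\mu I,$$
and $S^TD=Y^TY-X^TX$ is symmetric, so its square has nonnegative trace. Taking squared norms in the identity $2(YY^T-XX^T)=SD^T+DS^T$ gives
$$4\|YY^T-XX^T\|_F^2=2\operatorname{tr}(DS^TSD^T)+2\operatorname{tr}\big((S^TD)^2\big)\ge2\mu\|D\|_F^2.\qquad\square$$

**Lemma 5** (Eckart and Young [13]). *Let $M=\sum_{i=1}^m\lambda_iu_iu_i^T$, where the $u_i\in\mathbb R^m$ are orthonormal, $\lambda_1\ge\dots\ge\lambda_m\ge0$ and $m\ge r$. Among matrices $B$ of rank at most $r$, the distance $\|M-B\|_F$ is minimized by $M_r=\sum_{i\le r}\lambda_iu_iu_i^T$.*

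*Proof.* Choose an orthogonal projector $P$ of rank $m-r$ with $PB=0$. The weights $\|Pu_i\|_2^2$ lie in $[0,1]$ and sum to $m-r$. Hence
$$\|M-B\|_F^2\ge\|PM\|_F^2=\sum_i\lambda_i^2\|Pu_i\|_2^2\ge\sum_{i>r}\lambda_i^2=\|M-M_r\|_F^2.\qquad\square$$
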